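# No Choice of Step Sizes Can Replace Inertia in the Split Proximal Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the inertial term in algorithms for the proximal split feasibility problem can be traded for better step sizes, and show that in the worst case it cannot. We construct one split feasibility problem in a separable Hilbert space, with one starting point, on which the iteration without inertial or anchor terms has squared residual at least $cn^{-2+\delta}$ after $n$ steps. This holds for every $n$ and every sequence of real step sizes, where $\delta>0$ is a very small absolute constant. With Nesterov's inertia the same iteration achieves $O(n^{-2})$. We also prove a strongly convex version, and a finite-dimensional version in which the problem depends on $n$. In particular, no step size rule, whether adaptive, randomized or chosen with full knowledge of the objective, gives gradient descent Nesterov's dimension-free rate on smooth convex functions.

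**Keywords.** Proximal split feasibility problem; Inertia; Step size; Gradient descent; Lower bound

**MSC.** 47J25; 65K10; 90C25; 90C60

## 1. Introduction

Throughout, $A:H_1\to H_2$ is a bounded linear operator between real Hilbert spaces, and $f$, $g$ are proper lower semicontinuous convex functions on $H_1$, $H_2$. We consider the *Proximal Split Feasibility Problem* (PSFP) in its consistent form:

$$\text{find } x^*\in\arg\min f \ \text{ with } \ Ax^*\in\arg\min g. \tag{1.1}$$

When $f$ and $g$ are indicator functions of closed convex sets $C$ and $Q$, this is the *Split Feasibility Problem* (SFP) [6]. For $\lambda>0$ put

$$h(x)=\tfrac12\|(I-prox_{\lambda g})Ax\|^2,\qquad l(x)=\tfrac12\|(I-prox_{\lambda f})x\|^2 .$$

As is customary, we write $\nabla h=A^*(I-prox_{\lambda g})A$ and $\nabla l=I-prox_{\lambda f}$. For the SFP these are the true gradients.

Building on López *et al.* [10], Moudafi and Thakur [13] proposed the split proximal algorithm

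$$x_{n+1}=prox_{\lambda\gamma_nf}\big(x_n-\gamma_n\nabla h(x_n)\big), \tag{1.2}$$

with $\gamma_n$ computed from the current residual. Shehu and Iyiola [17] gave an inertial variant. Mamat, Suparatulatorn and Cholamjiak [12] added an anchor $u$ to obtain strong convergence:

$$\begin{cases} y_n=x_n+\beta_n(x_n-x_{n-1}),\\[2pt] z_n=y_n-\rho_n\dfrac{h(y_n)+l(y_n)}{\|\nabla h(y_n)+\nabla l(y_n)\|^2}\big(\nabla h(y_n)+\nabla l(y_n)\big),\\[6pt] x_{n+1}=\alpha_nu+(1-\alpha_n)z_n, \end{cases} \tag{1.3}$$

where $0<\rho_n<4$. Their experiments compare $\beta_n\ne0$ with $\beta_n=0$ and favour inertia.

**Remark 1.1.** The convergence theorem of [12] allows $\beta_n=0$, and its experiments use a single value of $\rho_n$. This leaves open whether inertia achieves anything that well-chosen step sizes could not.

Step sizes alone can achieve a great deal. On quadratics, Chebyshev steps [20] and suitable random steps [9] have the optimal rate. Altschuler and Parrilo [1] extended the random result to separable strongly convex functions and asked about the non-separable case.

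For general smooth convex functions, the step in (1.3) with constant $\rho_n$ and without inertia or anchor cannot improve on the order $n^{-1}$ [8]. The silver schedule gives $n^{-\log_2(1+\sqrt2)}\approx n^{-1.27}$ [2]. For schedules fixed in advance, lower bounds were proved in [11], and the silver exponent is now known to be optimal (see the account in [23]). Those bounds choose the hard function after the schedule, and adaptive or randomized rules do beat the silver exponent [21, 23]. The rate $n^{-27/20}$ is reached in [22]. The best exponent for randomized steps is left open in [23], and the only lower bound for them that we know in the literature is the order $n^{-2}$ given by quadratics [22, Appendix H].

In this paper we separate step sizes from inertia by a power of $n$. Our hard problem is fixed *before* the steps are chosen, so the bound applies to all step size rules at once. Theorem 3.2 treats linear rates, Theorem 3.3 sublinear rates, and Corollary 3.4 finite dimensions. All three concern the iteration with neither inertia nor anchor.

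The idea is as follows. A step $\gamma$ multiplies a mode of curvature $\mu$ by $1-\gamma\mu$. Optimal schedules for quadratics are exactly balanced, and they depend on the *resonant* steps, those with $\gamma\mu\approx1$. We build functions for which the direction of the iterate acts as a clock, and whose curvature rises slightly just before each resonant step. Such a function must encode some information about the steps, so we take a weighted orthogonal sum over all encodings. For a small parameter $\eta$, each avoided resonance costs a factor of about $\eta^3$ in weight and gains about $\eta^{-4}$ in squared norm.

We borrow the potential-theoretic view of polynomial iterations [7, 1], smooth convex interpolation [18, 3], and averaging over instances in the spirit of Yao [19]. Section 4 applies the results to particular algorithms.

## 2. Preliminaries and Lemmas

We call a function $F$ *homogeneous* if $F(tx)=t^2F(x)$ for all $t>0$, and *1-smooth* if its gradient is 1-Lipschitz. For a proper lower semicontinuous convex $\varphi$, the Moreau envelope

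$$\varphi_1(x)=\min_v\{\varphi(v)+\tfrac12\|x-v\|^2\}$$

is convex and 1-smooth, with gradient $I-prox_\varphi$. Conversely, a convex 1-smooth $F$ equals $\varphi_1$ for $\varphi=(F^*-\frac12\|\cdot\|^2)^*$, and it satisfies

$$F(y)\ge F(x)+\langle\nabla F(x),y-x\rangle+\tfrac12\|\nabla F(x)-\nabla F(y)\|^2; \tag{2.1}$$

see [5, Chapters 12 and 18]. The first lemma is a homogeneous form of the interpolation theorem of [18, 3].

**Lemma 2.1.** *Let $G$ be homogeneous and differentiable on a Euclidean space, and let $E\neq\emptyset$ satisfy $tE=E$ for all $t>0$. Suppose that for any two points of $E$, some convex 1-smooth function has the same values and gradients as $G$ at both. Then one homogeneous convex 1-smooth function has the same values and gradients as $G$ on all of $E$.*

*Proof.* Write $g_x=\nabla G(x)$ and define the homogeneous convex function

$$\varphi(v)=\sup_{x\in E}\big\{G(x)+\langle g_x,v-x\rangle+\tfrac12\|g_x\|^2\big\}.$$

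Let $y\in E$. By (2.1), the supremum for $v=y-g_y$ is attained at $x=y$ and equals $G(y)-\frac12\|g_y\|^2$. Hence $g_y\in\partial\varphi(y-g_y)$, which gives $\nabla\varphi_1(y)=g_y$ and $\varphi_1(y)=G(y)$. □

**Lemma 2.2.** *Let $F\ge0$ be homogeneous, convex and 1-smooth on $H_1$. Put $H_2=H_1\times\mathbb R$ and $Ax=(x,0)$. Then $F(x)=\frac12\operatorname{dist}(Ax,Q)^2$ for some closed convex cone $Q\subset H_2$.*

*Proof.* Write $F=\varphi_1$ as above. Then $\varphi$ is homogeneous and $\varphi\ge F\ge0$. The function $\sqrt{2\varphi}$ is the gauge of the closed convex set $\{\varphi\le\frac12\}$, so its epigraph $Q$ is a closed convex cone. Finally,

$$\operatorname{dist}((x,0),Q)^2=\inf_v\{\|x-v\|^2+2\varphi(v)\}=2F(x).\qquad\square$$

For a small $\eta>0$ we fix the scales

$$a=\eta^{16},\qquad b=\eta^{17},\qquad w=\eta^{19},\qquad \varepsilon=\eta^{20},\qquad \tau=\frac{\varepsilon^2}{1000a^2}=\frac{\eta^8}{1000}. \tag{2.2}$$

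For real $r\ne1$ let $s=s(r)=r/(1-r)$, so that

$$1-r(1+t)=(1-r)(1-ts)\qquad(t\in\mathbb R). \tag{2.3}$$

We call $r$ *resonant* if $s>1/w$, that is, if $1/(1+w)<r<1$. We also set

$$U(r)=b\min\{|s|,1/a\}+\min\{1,a^2s^2\},\qquad \Lambda(r)=\log(1+\varepsilon|s|)+\eta^3U(r).$$

**Lemma 2.3.** *Given $K\ge1$, define*

$$\psi(r)=2\log|1-r|+\big(\log(1/\eta)-K\big)\mathbf 1_{\{r\text{ resonant}\}}-K\Lambda(r).$$

*For every sufficiently small $\eta$ there are $p\in(\frac12,1)$ and $K_1>0$ such that*

$$\int_{\mu_*}^1\psi(\mu\gamma)\,\mu^{-1-p}\,d\mu\ge-K_1\log(1/\mu_*)\qquad\text{for all }\gamma\in\mathbb R,\ 0<\mu_*\le\tfrac12 .$$

*Proof.* The substitution $r=t^{-2}$ gives

$$\int_0^\infty\log|1-r|\,r^{-3/2}dr=2\Big[t\log|1-t^{-2}|+\log\Big|\frac{1+t}{1-t}\Big|\Big]_0^\infty=0 .$$

We have $|s|\le2r$ on $(0,\frac12]$, $|s|\le2/|1-r|$ on $[\frac12,2]$, and $|s|\le2$ on $[2,\infty)$. Therefore, with absolute implied constants,

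$$\int_0^\infty\Lambda(r)r^{-3/2}dr=O\Big(\varepsilon\log\frac1\varepsilon+\eta^3\Big(b\log\frac1a+a\Big)\Big)=O(w).$$

The resonant interval lies in $(0,1)$ and has length at least $w/2$. Thus $\int_0^\infty\psi(r)r^{-3/2}dr>0$ for small $\eta$. By dominated convergence there is $p\in(\frac12,1)$ for which

$$I(x)=\int_x^\infty\psi(r)r^{-1-p}dr$$

satisfies $I(0)\ge0$.

On $(0,2]$ we have $\psi\le0$, because $|1-r|<w$ for resonant $r$. On $[2,\infty)$ the function $\psi$ increases, and $\psi(3)>0$ for small $\eta$. So $\psi$ changes sign once on $(0,\infty)$, and $I(x)\ge0$ for all $x\ge0$. For $r\le0$ we have $\Lambda(r)\le\eta|s|\le\eta\log|1-r|$, so $\psi(r)\ge0$.

It follows that the integral in the lemma is nonnegative if $\gamma\le0$ or $\gamma\ge3/\mu_*$. Otherwise it equals

$$\gamma^p\big(I(\mu_*\gamma)-I(\gamma)\big)\ge-\gamma^pI(\gamma).$$

Since $\psi(r)\le2\log(1+r)$ for $r>0$, we have $\gamma^pI(\gamma)=O(\log(2+\gamma))=O(\log(1/\mu_*))$. □

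## 3. Main Results

By a *conic SFP* we mean (1.1) with $H_2=H_1\times\mathbb R$, $Ax=(x,0)$, $f=0$, and $g$ the indicator function of a closed convex cone $Q$. Then $\|A\|=1$, $l=0$, and $h(x)=\frac12\operatorname{dist}(Ax,Q)^2$ is convex and 1-smooth. On such problems (1.2) is a special case of the following scheme.

**Algorithm 3.1.** *Starting from $x_0\in H_1$, choose real numbers $\gamma_0,\gamma_1,\dots$ in any way and set*

$$x_{n+1}=x_n-\gamma_n\nabla h(x_n),\qquad n\ge0. \tag{3.1}$$

**Theorem 3.2.** *There are absolute constants $c>0$ and $\delta\in(0,\frac14)$ with the following property. For each $\kappa\ge12$ there exist a conic SFP in a separable Hilbert space and a unit vector $x_0$ such that $h$ is $(1/\kappa)$-strongly convex, the only solution is $0$, and every sequence generated by Algorithm 3.1 from $x_0$ satisfies*

$$\|x_n\|\ge c\exp\Big(-\frac{n}{c\,\kappa^{1/2+\delta}}\Big),\qquad n\ge0 .$$

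*Proof.* We use the scales (2.2) with $\eta$ sufficiently small. The letter $K$ denotes absolute constants, which may change from line to line and do not depend on $\eta$.

**Step 1: A countable family of functions.** A *label* $\omega$ consists of the following data, drawn at random in this order.

- An integer $m\ge0$, with probability $2^{-m-1}$.
- Independent integers $D_1,\dots,D_m\ge1$, each equal to $D$ with probability $2^{-D}$. We put $D_0=1$ and $L_j=D_{j-1}+D_j\ge2$.
- Integers $N_{j,i}$ for $1\le j\le m$ and $i=1,2$. Here $N_{1,i}=0$, and the increments $N_{j+1,i}-N_{j,i}$ are independent and uniform on the integers in $[-D_j,D_j]$.
- Sets $E_1,\dots,E_m$ of integers. Each integer $q$ with $|q|\le4L_j/\tau$ is put in $E_j$ independently with probability $\eta^3/D_j$.

Let $\pi(\omega)$ be the probability of $\omega$. To $\omega$ we attach the space $\mathbb R^{3m+2}$, with coordinates $z_0,\dots,z_{m+1}$ and $v_{j,1},v_{j,2}$ for $1\le j\le m$. We say that $z_j$ and $v_{j,i}$ have *level* $j$, and we write $y_j$ for the vector of all coordinates of level greater than $j$.

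The starting point $\xi_\omega$ is

$$z_0=-1,\qquad z_1=1,\qquad z_{j+1}=e^{-3L_j}z_j,\qquad v_{j,i}=e^{-N_{j,i}-D_{j-1}}z_j\qquad(1\le j\le m). \tag{3.2}$$

Since $|N_{j,i}|\le\sum_{t=1}^{j-1}L_t$, its coordinates of level $j\ge1$ are at most $e^{-4(j-1)}$. Hence $1\le\|\xi_\omega\|^2\le5$.

Our function will be a perturbation of the quadratic form

$$F^0=\tfrac12\sum_jz_j^2+\tfrac12\sum_{j,i}(1+i\varepsilon)v_{j,i}^2 .$$

Where both ratios $v_{j,i}/z_j$ are positive, put

$$\sigma_{j,i}=\log(v_{j,i}/z_j),\qquad R_j=(2\sigma_{j,1}-\sigma_{j,2})/\tau .$$

We call $R_j$ the *reading* of the $j$th clock.

Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[\frac12,\infty)$. Let $\chi_j$ be the indicator of $\bigcup_{q\in E_j}[q-2,q+D_j+2]$, convolved with a fixed smooth probability density supported in $[-1,1]$. Its first two derivatives are bounded by $K$. For $1\le j\le m$, at points with $z_j\ne0$ and $y_j\ne0$, define

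$$\Xi_j=\zeta\Big(-\frac{e^{L_j}z_{j-1}}{\tau z_j}\Big)\,\chi_j(R_j)\prod_{i=1}^2\zeta\big(L_j+1-|\sigma_{j,i}|\big),$$

$$\Theta_j=\tfrac12\|y_j\|^2\,\zeta\Big(\frac{z_{j+1}\operatorname{sgn}z_j}{\|y_j\|}\Big)\,\zeta\Big(2-\frac{e^{L_j}\|y_j\|}{|z_j|}\Big),\qquad G_j=b\,\Xi_j\Theta_j .$$

We set $\Xi_j=0$ if some $v_{j,i}/z_j\le0$, and $G_j=0$ if $z_j=0$ or $y_j=0$. Each $G_j$ is homogeneous.

On the support of $\Xi_j$ we have $|v_{j,i}|\ge e^{-L_j-1}|z_j|$. On the support of $\Theta_j$ we have $\|y_j\|\le2e^{-L_j}|z_j|$. The chain rule therefore gives, for $t=0,1,2$,

$$\|\nabla^t\Xi_j\|\le K\Big(\frac{e^{L_j}}{\tau|z_j|}\Big)^t,\qquad\|\nabla^t\Theta_j\|\le K\|y_j\|^{2-t}.$$

Consequently

$$\|\nabla^tG_j\|\le Kb\tau^{-2}\|y_j\|^{2-t}\le K\eta\|y_j\|^{2-t}.$$

Since $\|y_j\|\le|z_j|$ on its support, $G_j$ is $C^1$ across the subspaces $\{z_j=0\}$ and $\{y_j=0\}$. Its gradient is thus $K\eta$-Lipschitz on the whole space. For small $\eta$, adding at most two of the $G_j$ to $F^0-\frac14\|\cdot\|^2$ gives a convex 1-smooth function.

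Let $E$ be the set of points near which all the $G_j$, with at most one exception, vanish identically. It is invariant under positive scaling and contains every point with all $z_j>0$. Apply Lemma 2.1 to $F^0+\sum_jG_j-\frac14\|\cdot\|^2$, and add back $\frac14\|\cdot\|^2$. We obtain a homogeneous, $\frac12$-strongly convex function $F_\omega$ with $\frac32$-Lipschitz gradient such that

$$\nabla F_\omega=\nabla F^0+\sum_j\nabla G_j\quad\text{on }E. \tag{3.3}$$

Nothing so far depends on the step sizes. For $\mathbf r=(r_0,\dots,r_{n-1})\in\mathbb R^n$, put

$$x^\omega_0=\xi_\omega,\qquad x^\omega_{k+1}=x^\omega_k-r_k\nabla F_\omega(x^\omega_k),\qquad W(\mathbf r)=\sum_\omega\pi(\omega)\|x_n^\omega\|^2 .$$

Steps 2–4 bound $W$ from below.

**Step 2: Labels suited to a step sequence.** Fix $\mathbf r$ with all $r_k\ne1$, and write $s_k=s(r_k)$. Declare some indices *marked*, in any way such that

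$$|s_k|\ge\frac1{8a}\ \text{ for marked }k,\qquad |s_k|\le\frac1{2a}\ \text{ for unmarked }k. \tag{3.4}$$

Let $k_1<\dots<k_m$ be the indices at which $r_k$ is resonant. They are all marked. Put $k_0=-1$ and

$$B_j=\{k:k_{j-1}<k\le k_j\}.$$

Let $T_j^\circ$ be the maximal run, possibly empty, of unmarked indices immediately before $k_j$. Let $T_j=T_j^\circ\cup\{k_j\}\subset B_j$ and $T^\circ=\bigcup_jT_j^\circ$. Set $b_k=b$ on $\bigcup_jT_j$, and $b_k=0$ elsewhere.

The ratios

$$\frac{1-(b_k+i\varepsilon)s_k}{1-b_ks_k}\quad(\text{all }k),\qquad 1-i\varepsilon s_k\quad(\text{non-resonant }k),\qquad i=1,2, \tag{3.5}$$

are positive, and their logarithms are at most $8\log(1+\varepsilon|s_k|)$ in absolute value. For the second ratio this follows from $\varepsilon s_k\le\eta$, which also settles the first when $b_k=0$. For $k\in T^\circ$ it follows from $b|s_k|\le\eta/2$. For resonant $k$, the first ratio lies in $[1,1+4\varepsilon/b]$, and $s_k>4/b$.

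Let $S_i(k)$ be the sum of the logarithms of the first ratio in (3.5) over the indices smaller than $k$. From now on we consider only labels with the above value of $m$ and with

$$D_j=1+\Big\lceil8\sum_{k\in B_j}\log(1+\varepsilon|s_k|)+\sum_{k\in T_j^\circ}\big(2b|s_k|+2000a^2s_k^2\big)\Big\rceil,\qquad N_{j,i}=\lfloor S_i(k_{j-1}+1)\rfloor. \tag{3.6}$$

These values are allowed, since $N_{1,i}=0$ and $|N_{j+1,i}-N_{j,i}|\le D_j$.

Define a *model trajectory* $\hat x_0=\xi_\omega,\hat x_1,\dots,\hat x_n$ as follows. Its $k$th step is a gradient step of size $r_k$ for $F^0+\frac b2\|y_j\|^2$ if $k\in T_j$, and for $F^0$ if $k$ lies in no $T_j$. It does not depend on the sets $E_j$, and none of its $z$-coordinates vanishes. We establish four properties using (2.3).

*(a) Signs.* The ratio $z_{j+1}/z_j$ changes only at steps $k\in T_j$, when it is multiplied by $1-bs_k$. Thus

$$0<z_{j+1}/z_j\le e^{-3L_j+D_j}\quad(k\le k_j),\qquad z_{j+1}/z_j=e^{-3L_j}\Pi_j\quad(k>k_j),$$

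where $\Pi_j=\prod_{k\in T_j}(1-bs_k)$. Since $bs_{k_j}>\eta^{-2}$, the product $\Pi_j$ is negative, and (3.6) gives

$$\tfrac12\eta^{-2}e^{-D_j}\le|\Pi_j|\le(b/\varepsilon)e^{D_j}. \tag{3.7}$$

Also $z_0/z_1=-1$ at all times. Hence $-e^{L_j}z_{j-1}/(\tau z_j)\ge\eta^3/\tau>1$ for all $k>k_{j-1}$.

*(b) Balance.* At a time $k\in B_j$,

$$\sigma_{j,i}=S_i(k_{j-1}+1)-N_{j,i}-D_{j-1}+\sum_{k_{j-1}<t<k}\log(1-i\varepsilon s_t).$$

So $|\sigma_{j,i}|\le L_j$ and $|R_j|\le3L_j/\tau$.

*(c) Higher levels.* Let $k\in T_j$ and $j'>j$. Then $z_{j'}/z_{j+1}=\exp(-3\sum_{t=j+1}^{j'-1}L_t)$. For $j'\le m$ we also have

$$\sigma_{j',i}=S_i(k)-N_{j',i}-D_{j'-1}\le\sum_{t=j}^{j'-2}D_t\le\sum_{t=j+1}^{j'-1}L_t .$$

Each coordinate of level $j'$ is therefore at most $e^{-4(j'-j-1)}|z_{j+1}|$ in absolute value. There are at most three coordinates on a level, so with (a) we get

$$\|y_j\|<2|z_{j+1}|<e^{-L_j}|z_j| .$$

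*(d) Monotonicity of the clock.* A step $k\in B_j\setminus\{k_j\}$ increases $R_j$ by

$$\frac1\tau\log\Big(1+\frac{\varepsilon^2s_k^2}{1-2\varepsilon s_k}\Big)\ge0 .$$

By (3.4), this is at most $2000a^2s_k^2$ if $k$ is unmarked, and at least $\varepsilon^2/(128a^2\tau)>5$ if $k$ is marked. Let $q_j$ be the integer part of the reading at the first time in $T_j$. Then the readings at times in $T_j$ lie in $[q_j,q_j+D_j)$. The readings at times in $B_j\setminus T_j$ are smaller than $q_j-4$, because the last such time is marked.

Call an integer $q$ *forbidden for $j$* if $[q-3,q+D_j+3]$ contains the reading $R_j$ at some time in $B_j\setminus T_j$. By (d), $q_j$ is not forbidden, and by (b), $|q_j|\le4L_j/\tau$. We call a label *good* if it satisfies (3.6) and each $E_j$ contains $q_j$ and no integer forbidden for $j$.

**Step 3: For a good label, $x_k^\omega=\hat x_k$ for all $k$.** Fix $j$ and $k<n$, and consider $G_j$ near $\hat x_k$.

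*Case 1: $k\notin T_j$.* If $k\le k_{j-1}$, then $z_{j-1}/z_j>0$, so $\Xi_j$ vanishes near $\hat x_k$. If $k>k_j$, then $z_{j+1}/z_j<0$, so $\Theta_j$ vanishes there. If $k\in B_j\setminus T_j$, then $\chi_j(R_j)$ vanishes there, because $E_j$ contains no forbidden integer. In each situation $G_j=0$ near $\hat x_k$.

*Case 2: $k\in T_j$.* By (a), (b), (d) and $q_j\in E_j$, we have $\Xi_j=1$ near $\hat x_k$. By (a) and (c), both cutoff factors in $\Theta_j$ equal $1$ there. So $G_j=\frac b2\|y_j\|^2$ near $\hat x_k$.

The sets $T_j$ are disjoint, so $\hat x_k\in E$. By (3.3), $\nabla F_\omega(\hat x_k)$ is the gradient used by the model, and the claim follows by induction. In particular, the coordinate $z_{m+1}$ and (3.7) give

$$\|x_n^\omega\|^2\ge\prod_k(1-r_k)^2\prod_{j=1}^me^{-6L_j}\Pi_j^2\ge\eta^{-4m}\exp\Big(-K\sum_{j=1}^mD_j\Big)\prod_k(1-r_k)^2 . \tag{3.8}$$

**Step 4: The weight of the good labels.** The prescribed values of $m$, $D_j$ and $N_{j,i}$ have probability at least

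$$2^{-m-1}\prod_{j=1}^m2^{-D_j}(2D_j+1)^{-2}.$$

By (d), the readings $R_j$ at times in $B_j$ are covered by one interval for each marked index in $B_j$. The total length of these intervals is at most $2000a^2\sum s_k^2$, summed over the unmarked $k\in B_j$. An interval of length $t$ accounts for at most $t+D_j+7$ forbidden integers. By (3.4), the number of integers forbidden for $j$ is therefore at most

$$KD_j\sum_{k\in B_j}\min\{1,a^2s_k^2\}.$$

So $E_j$ meets its two requirements with probability at least

$$\frac{\eta^3}{D_j}\exp\Big(-K\eta^3\sum_{k\in B_j}\min\{1,a^2s_k^2\}\Big).$$

Multiply these probabilities by (3.8), and bound $\sum_jD_j$ using (3.6). The powers of $\eta$ combine to $\eta^{-m}$, and we obtain

$$\log W(\mathbf r)\ge2\sum_k\log|1-r_k|+m\Big(\log\frac1\eta-K\Big)-K\sum_k\Lambda(r_k)-K\sum_{k\in T^\circ}U(r_k)-K. \tag{3.9}$$

**Step 5: Averaging over the curvature.** Let $p\in(\frac12,1)$, and let $\mu_*\le\frac12$ be an integer power of $1+a$. Let $\nu$ be the probability measure on $[\mu_*,1]$ with density $\mu^{-1-p}/Z$. Here

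$$Z=(\mu_*^{-p}-1)/p\ge\mu_*^{-p}/4 .$$

Fix $\boldsymbol\gamma\in\mathbb R^n$. We apply (3.9) to $\mathbf r=\mu\boldsymbol\gamma$, ignoring the finitely many $\mu$ for which some $\mu\gamma_k=1$.

Divide $[\mu_*,1]$ into intervals $J=[\mu_0,(1+a)\mu_0]$. On $J$, mark the indices with $|s(\mu_0\gamma_k)|\ge1/(5a)$, where $s(1)=\infty$. This marking does not depend on $\mu\in J$. Since $1/s(r)=1/r-1$, for $\gamma_k\ne0$ and $\mu\in J$ we have

$$\Big|\frac1{s(\mu\gamma_k)}-\frac1{s(\mu_0\gamma_k)}\Big|\le a\Big(1+\frac1{|s(\mu_0\gamma_k)|}\Big).$$

Hence (3.4) holds throughout $J$. Moreover, for unmarked $k$, the number $|s(\mu\gamma_k)|$ stays within a factor $2$ of $|s(\mu_0\gamma_k)|$. So $U(\mu\gamma_k)$ varies on $J$ by a factor of at most $16$.

An unmarked index lies in $T^\circ$ only if there is a next marked index and that index is resonant. This confines $\log\mu$ to an interval of length at most $w$. The length of $\log J$ is at least $a/2$, and the density of $\nu$ varies on $J$ by a factor of at most $2$. Since $w/a=\eta^3$, it follows that

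$$\int_J\mathbf 1_{\{k\in T^\circ\}}U(\mu\gamma_k)\,d\nu\le K\eta^3\int_JU(\mu\gamma_k)\,d\nu\le K\int_J\Lambda(\mu\gamma_k)\,d\nu .$$

Integrating (3.9) now gives

$$\int\log W(\mu\boldsymbol\gamma)\,d\nu\ge-K+\sum_k\int\psi(\mu\gamma_k)\,d\nu ,$$

where $\psi$ is the function of Lemma 2.3 for a constant $K$ that depends on neither $\eta$ nor $p$. Fix this $K$. Then fix $\eta$ small enough for Steps 1–5 and for Lemma 2.3, and take $p$ and $K_1$ from that lemma. Jensen's inequality yields

$$\int W(\mu\boldsymbol\gamma)\,d\nu\ge\exp\big(-K-4K_1n\,\mu_*^{\,p}\log(1/\mu_*)\big) \tag{3.10}$$

for all $n$ and all $\boldsymbol\gamma\in\mathbb R^n$.

**Step 6: The problem.** Given $\kappa\ge12$, choose $\mu_*$ as in Step 5 with $3/\kappa\le\mu_*\le6/\kappa$. Let $H_1$ be the separable Hilbert space of measurable fields $x(\mu,\omega)\in\mathbb R^{3m(\omega)+2}$ with

$$\|x\|^2=\int\sum_\omega\pi(\omega)\|x(\mu,\omega)\|^2d\nu<\infty .$$

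Define

$$F(x)=\frac23\int\sum_\omega\pi(\omega)\,\mu\,F_\omega(x(\mu,\omega))\,d\nu . \tag{3.11}$$

Its gradient is the field $\frac23\mu\nabla F_\omega(x(\mu,\omega))$. The function $F$ is homogeneous, 1-smooth and $(1/\kappa)$-strongly convex, with minimum $0$ at $0$. By Lemma 2.2 it is the function $h$ of a conic SFP.

Start Algorithm 3.1 at the field $x_0(\mu,\omega)=\xi_\omega$. Whatever steps are used, each component performs gradient descent on its own $F_\omega$, and so

$$\|x_n\|^2=\int W(\tfrac23\mu\boldsymbol\gamma)\,d\nu .$$

Take $\delta=(p-\frac12)/2$. Then $\mu_*^p\log(1/\mu_*)$ is at most a constant multiple of $\kappa^{-1/2-\delta}$, and (3.10) gives the required estimate. Finally, $1\le\|x_0\|^2\le5$, so by homogeneity we may normalize $x_0$ at the cost of changing $c$. □

**Theorem 3.3.** *There exist a conic SFP in a separable Hilbert space with unique solution $0$, a unit vector $x_0$ and a constant $c'>0$ such that every sequence generated by Algorithm 3.1 from $x_0$ satisfies*

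$$h(x_n)\ge c'n^{-2+\delta},\qquad n\ge1 .$$

*Proof.* For $i\ge1$, let $h_i$ and $x_0^{(i)}$ be given by Theorem 3.2 with $\kappa_i=2^{i+3}$. On the orthogonal sum of their spaces put $h(x)=\sum_ih_i(x^{(i)})$. By Lemma 2.2, this function comes from a conic SFP, and it vanishes only at $0$.

Let $x_0$ be the normalization of $(x_0^{(i)}/i)_{i\ge1}$. By homogeneity and strong convexity, for every $i$,

$$h(x_n)\ge\frac{c^2}{4i^2\kappa_i}\exp\Big(-\frac{2n}{c\,\kappa_i^{1/2+\delta}}\Big).$$

Take the least $i$ with $\kappa_i^{1/2+\delta}\ge n$. The right side is then at least a constant multiple of $n^{-2/(1+2\delta)}/\log^2(n+1)$. The theorem follows because $2/(1+2\delta)<2-\delta$. □

**Corollary 3.4.** *There is $c''>0$ such that for each $n\ge1$ one can find a finite-dimensional conic SFP with unique solution $0$, and a unit vector $x_0$, for which every run of Algorithm 3.1 from $x_0$ satisfies*

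$$\min_{k\le n}h(x_k)\ge c''n^{-2+\delta}.$$

*Proof.* Zero steps are allowed, so it suffices to treat $k=n$. Take $\kappa=12n^{2/(1+2\delta)}$. For the function (3.11), started at the field $\xi_\omega$, Theorem 3.2 gives $F(x_n)\ge V$ for all $\boldsymbol\gamma\in\mathbb R^n$, where $V$ is a constant multiple of $n^{-2+\delta}$.

Consider also a diagonal quadratic form on $\mathbb R^{n+1}$ with distinct curvatures $\mu_0,\dots,\mu_n\in(0,1]$, started at the unit vector with equal positive entries. Its value after $n$ steps is

$$\frac1{2(n+1)}\sum_i\mu_iP(\mu_i)^2,\qquad P(t)=\prod_k(1-\gamma_kt).$$

This is a squared norm on the polynomials of degree at most $n$, and $\sum_k\gamma_k^2=P'(0)^2-P''(0)$. So the value exceeds $V$ for all $\boldsymbol\gamma$ outside some compact set.

On that compact set, the series over $\omega$ in $F(x_n)$ converges uniformly, and its terms are continuous in $(\mu,\boldsymbol\gamma)$. We may therefore truncate the series and replace the integral by a Riemann sum, keeping the value at least $V/2$ there.

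Take the orthogonal sum of this finite-dimensional function and the quadratic form. Its value after any $n$ steps is at least $V/2$, and its starting point has squared norm at most $6$. Normalize that point and apply Lemma 2.2. □

## 4. Examples and Consequences

**Example 4.1 (Without inertia).** On a conic SFP, each of the following produces a sequence of the form (3.1):

- the CQ algorithm [6], its self-adaptive version [10], and (1.2);
- the algorithm of [17] with $\beta_n=0$, and (1.3) with $\alpha_n=\beta_n=0$, for any $\rho_n$;
- gradient descent on $h$ with any line search, with Barzilai–Borwein steps [4], with random relaxation [16], or with random step sizes [9, 1].

Our bounds hold for every run of these methods, and not merely in expectation. Theorem 3.2 also shows that the asymptotic factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, obtained in [1] for separable functions, cannot be extended to all $\kappa$-conditioned convex functions on Hilbert space when $\kappa$ is large.

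**Example 4.2 (With inertia).** For a consistent PSFP, let $\Phi=\lambda(f_\lambda+g_\lambda\circ A)$, where $f_\lambda$ and $g_\lambda$ are the Moreau envelopes with parameter $\lambda$. Put $L=1+\|A\|^2$. Then $\nabla\Phi=\nabla h+\nabla l$ is $L$-Lipschitz. Inequality (2.1) and the Cauchy–Schwarz inequality give

$$h+l\le\Phi-\min\Phi,\qquad\|\nabla\Phi\|^2\le2L(h+l).$$

The step $1/L$ therefore corresponds to a value $\rho_n\in(0,2]$ in (1.3).

Take this step, together with $y_0=x_0$, $\alpha_n=0$ and $\beta_n=(n-1)/(n+2)$ for $n\ge1$. These choices of $\alpha_n$ and $\beta_n$ lie outside the hypotheses of [12]. They turn (1.3) into Nesterov's method [14, 15], whose classical estimate gives, for any solution $x^*$,

$$h(x_n)+l(x_n)\le\frac{2L\|x_0-x^*\|^2}{(n+1)^2}.$$

On the problem of Theorem 3.2, the step $1$ and the constant inertia $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ give $h(x_n)\le(1-\kappa^{-1/2})^n$ [15, Section 2.2]. Table 1 compares the two situations.

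**Table 1.** Bounds on $h(x_n)$ for the same problem and starting point

| Problem | $\beta_n=0$, any step sizes | Nesterov's inertia |
|---|---|---|
| Theorem 3.2 | $\ge\frac{c^2}{2\kappa}\exp(-2n\kappa^{-1/2-\delta}/c)$ | $\le\exp(-n\kappa^{-1/2})$ |
| Theorem 3.3 | $\ge c'n^{-2+\delta}$ | $\le4(n+1)^{-2}$ |

**Remark 4.3.** The proof gives an extremely small $\delta$, and it does not identify the best exponent attainable with step sizes alone. The dimension in Corollary 3.4 depends on $n$, and we make no claim in a fixed dimension. The bounds concern the iterates of (3.1). They do not cover averages of these iterates, or anchored schemes with $\alpha_n\ne0$.
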